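# Minimax Optimal Classifiers for General-Sum Adversarial Settings under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roussillon and Loiseau showed that, in a zero-sum classification game against $m$ attacker types, an optimal classifier is described by $m$ parameters that can be trained from data or learned online. We remove the zero-sum, linearity and Lipschitz assumptions from these results and obtain optimal guarantees. We first show that any family of classifiers can be merged into one $m$-parameter classifier that raises no more false alarms than any member, and loses no more to each type than the worst member. We then prove a finite-sample bound for sample average approximation and find the minimax training error up to an absolute constant. Finally, we determine the minimax online regret exactly, for every number of attacks of each type. It depends neither on the size of the feature space nor on the time horizon.

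## 1 Introduction

A fraud or spam filter faces two populations. Legitimate users ignore it, and flagging them is costly. Attackers adapt to it, with objectives that the defender knows only in part. The set $\mathcal V$ of possible feature vectors is huge, so a useful guarantee cannot depend on $|\mathcal V|$.

Roussillon and Loiseau [19] model this situation as a Bayesian game with $m$ attacker types and no restriction on the classifier. They prove three theorems:

- An optimal classifier is determined by the vector $G\in\mathbb R^m$ of gains conceded to the types.
- Sample average approximation (SAA) finds an optimal $G$ with a failure probability that decays exponentially, at an unspecified rate.
- Online gradient descent on $G$ has regret at most $D^2\sqrt T/2+L^2(\sqrt T-1/2)$ after $T$ rounds.

Here $D$ is the diameter of the parameter set, and $L\ge1$ bounds the ratio between a false alarm cost and what an attacker loses by being detected.

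These results require that the defender lose what the attacker gains and that payoffs be linear in the detection probability. Moreover, a single vector can make $L$ arbitrarily large, and $T$ counts all traffic although attacks are rare. Two questions follow. *Does the $m$-parameter description survive without the zero-sum structure? And what is the true cost of learning it?*

Our contributions are as follows. Let $C$ bound the false alarm costs, let $\Delta_i$ bound the range of the loss caused by type $i$, and put
$$\rho_i(n)=\min\Big\{n\Delta_i,\ \sqrt{n\Delta_i(\Delta_i+C)}\Big\}.\tag{1}$$

1. We extend the characterization to general-sum games with nonlinear payoffs, and from one classifier to arbitrary families (Theorem 1).

2. We prove an explicit tail bound for SAA in all these games (Theorem 2). It implies the training theorem of [19] and supplies a rate. If type $i$ has probability $q_i$, the minimax excess risk from $N$ samples is of order $\frac1N\sum_i\rho_i(Nq_i)$ whenever $\sum_iq_i(1+\Delta_i/C)\le1$ (Proposition 1).

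3. Our main result is the exact minimax regret against $n_i$ attacks of each type $i$, mixed with arbitrarily many legitimate vectors (Theorem 3). It is an explicit quantity between $\frac17\sum_i\rho_i(n_i)$ and $\sum_i\rho_i(n_i)$. Not knowing the $n_i$ costs only a constant factor. Thus both $L$ and $T$ disappear from the regret bound of [19].

4. We also find the exact minimax regret in the model of [19] under its Lipschitz assumption (Theorem 4). It is at most $\frac12D\sqrt{(1+L)n}$, where $n$ is the total number of attacks.

### 1.1 Related work

**Game-theoretic models of adversarial classification:** The closest work is [19], which builds on the complete-information game of Dritsoula, Loiseau and Musacchio [9]. The parametrization by gains and the use of SAA are from [19]. For online strategic classification with a finite class $\mathcal H$ and weaker feedback than ours, Hutton, Melrod and Shao [13] obtain regret $O(\sqrt{T\log|\mathcal H|})$.

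**Security games:** Describing a defense by the utility left to the attacker is classical for a single type [15]. Balcan et al. [4] learn against a sequence of types, with regret $\sqrt T$ times a polynomial in the numbers of targets and types. Personnat et al. [17] give nearly tight bounds for i.i.d. types, in terms of the smaller of the numbers of leader actions and follower types. Casting our problem in these models makes each legitimate vector a type, and the bounds then grow with $|\mathcal V|$.

**Exact minimax prediction:** Playing optimally by simulating a random future goes back to Cover [8]. It was developed for budgeted adversaries in [1, 2] and more broadly in [10, 18]. Perturbation by fictitious samples is used in [11]. We follow this approach, and Theorem 4 is an asymmetric form of Cover's argument. The new ingredient in Theorem 3 is to merge all classifiers within a uniformly random distance of the perturbed optimum. This handles discontinuous losses that couple the types.

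**Sample average approximation:** Exponential convergence for polyhedral problems is due to Shapiro and Homem-de-Mello [20]. General bounds such as [6] need convex Lipschitz losses. Our analysis combines offset symmetrization [16], a coding related to Tukey's statistically equivalent blocks [21], and Gaussian comparison [7, 22]. Adler and Brown [3] used Gaussian comparison for bivariate empirical processes. Merging classifiers is reminiscent of the closure algorithm for intersection-closed classes [12].

## 2 Model

This section defines the game, recalls the parametrization of [19], and compares the two sets of assumptions.

### 2.1 Setting and notation

Let $\mathcal V$ be a finite set and $[m]=\{1,\dots,m\}$. Let $Q\subseteq[0,1]$ be a closed set of allowed detection probabilities that contains $0$ and $1$. A *classifier* is a function $\pi:\mathcal V\to Q$. Three payoffs are attached to a vector $v$ detected with probability $z\in Q$. All are continuous in $z$.

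- An attacker of type $i$ gains $u_i(v,z)$, which is strictly decreasing in $z$.
- The defender then loses $d_i(v,z)$, which is otherwise arbitrary.
- If $v$ is legitimate, the defender pays $c(v,z)\in[0,C]$, which is nondecreasing in $z$, with $c(v,0)=0$ and $C>0$.

Attackers best respond to $\pi$. As usual in Stackelberg games, ties are broken in the defender's favor. The gain of type $i$ and the loss it causes are
$$g_i(\pi)=\max_v u_i(v,\pi(v)),\qquad h_i(\pi)=\min\{d_i(v,\pi(v)):u_i(v,\pi(v))=g_i(\pi)\}.$$
We fix an interval $[\bar h_i-\Delta_i,\bar h_i]$, with $\Delta_i>0$, that contains all values of $h_i$.

An *event* $\xi$ is either an attack of some type $i$ or a legitimate vector $v$. The corresponding losses are $\ell(\pi,i)=h_i(\pi)$ and $\ell(\pi,v)=c(v,\pi(v))$. When $\xi$ is random, we write $q_i=\Pr[\xi=i]$, and we call $\mathcal L(\pi)=E\,\ell(\pi,\xi)$ the *risk*. Its minimum $\mathcal L^*$ is the defender's loss at a Stackelberg equilibrium.

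### 2.2 Preliminary: classifiers indexed by gains

Let $\underline G_i=\max_vu_i(v,1)$, $\overline G_i=\max_vu_i(v,0)$ and $\mathcal B=\prod_i[\underline G_i,\overline G_i]$. For $G\in\mathcal B$, define
$$\pi^i_G(v)=\min\{z\in Q:u_i(v,z)\le G_i\},\qquad \pi_G=\max_i\pi_G^i .$$
Then $g_i(\pi_G)\le G_i$ for every $i$. As observed in [19], $\pi_G$ is implemented by threshold classifiers: flag $v$ when $\pi_G(v)$ exceeds a uniform threshold in $[0,1]$.

The false alarm cost of $\pi_G$ at $v$ is
$$f_v(G)=\max_if_{v,i}(G),\qquad\text{where } f_{v,i}(G)=c(v,\pi^i_G(v)).$$
The function $f_{v,i}$ depends only on $G_i$, is nonincreasing, and vanishes at $\overline G_i$. A maximum over no types is taken to be $0$.

### 2.3 Model discussion

We call the game *zero-sum* if $d_i=u_i$ for all $i$. We call it *linear* if $Q=[0,1]$ and all payoffs are affine in $z$. The model of [19] is the linear zero-sum case:
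$$u_i(v,z)=(1-z)U_i^u(v)-zU_i^d(v),\qquad c(v,z)=zC_{\rm fa}(v),\qquad U_i^u+U_i^d>0.$$
There we take $\Delta_i=\overline G_i-\underline G_i$, so that $D^2=\sum_i\Delta_i^2$.

The wider model allows damage that is unrelated to the attacker's profit. It also allows $Q=\{0,1\}$, where attackers see the deployed deterministic classifier before acting. In both cases the risk can be a nonconvex and discontinuous function of $G$.

## 3 Equilibrium characterization and computation

We first show that the classifiers $\pi_G$ still suffice, and then study how to train them.

### 3.1 Equilibrium characterization

**Theorem 1.** *Let $\Pi$ be a nonempty set of classifiers and let $I\subseteq[m]$. Put $G_i=\sup_{\pi\in\Pi}g_i(\pi)$ for $i\in I$, and $G_i=\overline G_i$ otherwise. Then:*

*(a) $\pi_G\le\pi$ for every $\pi\in\Pi$;*

*(b) $g_i(\pi_G)=G_i$ and $h_i(\pi_G)\le\sup_{\pi\in\Pi}h_i(\pi)$ for every $i\in I$.*

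*In particular, $\ell(\pi_{g(\pi)},\xi)\le\ell(\pi,\xi)$ for every $\pi$ and $\xi$, so some $\pi_G$ minimizes the risk. In a linear game, if $(\alpha,\pi)$ is a Bayesian Nash equilibrium, then so is $(\alpha,\pi_{g(\pi)})$, with the same payoffs.*

The proof is in Appendix A.1. The last two sentences extend Theorem 1 of [19]. The statement for families is what replaces convexity in the rest of the paper.

Our algorithms search a set $\Theta\subseteq\mathcal B$ and charge $\lambda_i(G)$ for an attack of type $i$. Either of the following choices may be used.

- In any game: $\Theta=\{g(\pi):\pi\in Q^{\mathcal V}\}$ and $\lambda_i(G)=h_i(\pi_G)$.
- In a zero-sum game: $\Theta=\mathcal B$ and $\lambda_i(G)=G_i$.

The second choice is that of [19]. It needs only $\mathcal B$, $C$ and the payoffs at observed vectors.

**Lemma 1.** *Both choices have the following properties.*

*(P1) $h_i(\pi_G)\le\lambda_i(G)$ and $\lambda_i(G)\in[\bar h_i-\Delta_i,\bar h_i]$ for all $G\in\Theta$.*

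*(P2) For every $\pi$, the vector $G=g(\pi)$ lies in $\Theta$, and satisfies $\pi_G\le\pi$ and $\lambda_i(G)\le h_i(\pi)$ for all $i$.*

*(P3) The coordinatewise supremum $\bigvee\Gamma$ of a nonempty $\Gamma\subseteq\Theta$ lies in $\Theta$, and $\lambda_i(\bigvee\Gamma)\le\sup_\Gamma\lambda_i$ for all $i$.*

*(P4) For $G\in\Theta$ and $I\subseteq[m]$, some $G'\in\Theta$ satisfies $\pi_{G'}\le\max_{i\in I}\pi^i_G$ and $\lambda_i(G')\le\lambda_i(G)$ for all $i\in I$.*

Put $\bar\ell(G,i)=\lambda_i(G)$, $\bar\ell(G,v)=f_v(G)$ and $\Lambda(G)=E\,\bar\ell(G,\xi)$. By (P1) and (P2), $\mathcal L(\pi_G)\le\Lambda(G)$ and $\min_\Theta\Lambda=\mathcal L^*$. This holds for every distribution of events, including empirical ones.

### 3.2 Scalable approximate computation

> **Algorithm 1: Sample average approximation.**
> Given independent samples $\xi_1,\dots,\xi_N$ of $\xi$, return any minimizer $\hat G\in\Theta$ of $\sum_t\bar\ell(G,\xi_t)$.

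Define
$$\varepsilon_N=\frac1N\sum_i\rho_i(Nq_i),\qquad\sigma^2=\sum_iq_i\Delta_i(\Delta_i+C),\qquad B=\max\{C,\Delta_1,\dots,\Delta_m\}.$$

**Theorem 2.** *In every game, for all $N\ge1$ and $x>0$, with probability at least $1-2e^{-x}$ every minimizer $\hat G$ satisfies*
$$\mathcal L(\pi_{\hat G})-\mathcal L^*\le\Lambda(\hat G)-\mathcal L^*\le15\Big(\varepsilon_N+\sigma\sqrt{\frac xN}\Big)+30\,\frac{mC+Bx}N.$$

The proof is in Appendix A.2. If $p_a=\sum_iq_i$ is the attack rate, then $\varepsilon_N\le B\sqrt{2mp_a/N}$. The leading term is therefore small when attacks are rare, and it involves no logarithm and no conditioning parameter.

In the model of [19], subdivide $\mathcal B$ into finitely many polytopes on which all the functions $f_v$ are affine. Let $\gamma$ be the smallest positive value of $\Lambda-\mathcal L^*$ at a vertex. If there is no such value, every $G$ is optimal. Let $p_N$ be the probability that all minimizers in Algorithm 1 minimize $\Lambda$.

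**Corollary 1.** *In the model of [19], whenever $15\varepsilon_N+30mC/N<\gamma/3$,*
$$1-p_N\le2\exp\Big(-N\min\Big\{\frac{\gamma^2}{(45\sigma)^2},\frac\gamma{90B}\Big\}\Big).$$

This implies Theorem 2 of [19], which states that $\limsup\frac1N\log(1-p_N)<0$. We next show that the term $\varepsilon_N$ is necessary.

**Proposition 1.** *(a) In every game, there is a training method that does not know the distribution and has expected excess risk at most $(2+\sqrt2)\varepsilon_N$.*

*(b) Let $q_i,\Delta_i,C>0$ satisfy $\sum_iq_i(1+\Delta_i/C)\le1$. There is a linear zero-sum game with parameters $\Delta_i$ and $C$ in which, for every $N$, every method has expected excess risk at least $\varepsilon_N/18$ under some distribution with $\Pr[\xi=i]\le q_i$ for all $i$.*

The proof is in Appendix A.6.

## 4 Online learning

We now let $\xi_1,\dots,\xi_T$ be an arbitrary fixed sequence of events. In round $t$ the defender chooses $\pi_t$, possibly at random, suffers $\ell(\pi_t,\xi_t)$ and observes $\xi_t$. This is the feedback assumed in [19]. An attacker responds to the classifier actually chosen. The Stackelberg regret is
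$$R=E\sum_t\ell(\pi_t,\xi_t)-\min_\pi\sum_t\ell(\pi,\xi_t).$$

Let $M_{n,L}$ be the number of tails before the $n$-th head, for a coin with head probability $L/(1+L)$. Define
$$W(n,L)=E\,(n-LM_{n,L})_+,\qquad V_i(n)=\int_0^{\Delta_i}W(n,C/y)\,dy.\tag{2}$$

A *playout* of length $k$ for type $i$ is a random function drawn as follows. Toss a coin with head probability $\theta_i=C/(C+\Delta_i)$ until $k$ heads have appeared. For each tail, draw an independent uniform point $a_j\in(0,\Delta_i]$. Set
$$Z_{i,k}(y)=ky-C\,\#\{j:a_j\le y\},\qquad 0\le y\le\Delta_i .$$

**Lemma 2.** *We have $EZ_{i,n}(y)=0$ and $E\sup_yZ_{i,n}(y)=V_i(n)$. Moreover,*
$$\tfrac17\min\{n,\sqrt{n(1+L)}\}\le W(n,L)\le\min\{n,\tfrac12\sqrt{n(1+L)}\},\qquad \tfrac17\rho_i(n)\le V_i(n)\le\rho_i(n).$$
*Let $c_0=0.3989\ldots$ be the mean of the positive part of a standard Gaussian. As $n\to\infty$, $W(n,L)\sim c_0\sqrt{n(1+L)}$ and*
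$$V_i(n)\sim c_0\sqrt n\,\Big(\sqrt{\Delta_i(\Delta_i+C)}+C\operatorname{arsinh}\sqrt{\Delta_i/C}\Big).$$

Write $y_i(G)=\bar h_i-\lambda_i(G)\in[0,\Delta_i]$ for the loss avoided on an attack of type $i$.

> **Algorithm 2: Merging the perturbed near-leaders.**
> Start with the score $S\equiv0$ on $\Theta$ and counters $k_i=n_i$. In each round:
> 1. Draw fresh independent playouts $Z_{i,k_i}$ and a uniform $U\in(0,C)$.
> 2. Put $H(G)=S(G)+\sum_iZ_{i,k_i}(y_i(G))$.
> 3. Play $\pi_{G_t}$, where $G_t=\bigvee\{G\in\Theta:H(G)>\sup H-U\}$.
> 4. After a legitimate vector $v$, subtract $f_v$ from $S$. After an attack of type $i$, add $y_i$ to $S$ and replace $k_i$ by $(k_i-1)_+$.

The *anytime version* starts with all $k_i=0$. Whenever an attack of type $i$ leaves $k_i=0$, it resets $k_i$ to the number of attacks of that type seen so far.

**Theorem 3.** *The minimax regret over games with parameters $\Delta_1,\dots,\Delta_m,C$, against at most $n_i$ attacks of each type $i$, is exactly $\sum_iV_i(n_i)$. More precisely:*

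*(a) In every such game and on every such sequence, of any length, Algorithm 2 has $R\le\sum_iV_i(n_i)$.*

*(b) For every $\epsilon>0$, there is such a game in which every algorithm has $R\ge\sum_iV_i(n_i)-\epsilon$ on some such sequence. The game can be chosen linear. It can also be chosen zero-sum with $Q=\{0,1\}$.*

*(c) On every sequence, the anytime version has $R\le(2+\sqrt2)\sum_i\rho_i(n_i)$, where $n_i$ is now the actual number of attacks of type $i$.*

Lemma 2 and Theorem 3 are proved in Appendices A.3 and A.4. Legitimate traffic can be chosen adversarially, and yet its volume does not enter the bound. For zero-sum games, the algorithm is also efficient.

**Proposition 2.** *In a zero-sum game, run Algorithm 2 on the regular grid of $\mathcal B$ with $K+1$ points per coordinate. The upper bounds of Theorem 3 increase by at most $\sum_in_i\Delta_i/K$. Given the playouts, round $t$ requires $O(mK)$ minimum cuts in graphs with $O(tmK)$ nodes.*

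We finish with the model of [19] under its own Lipschitz assumption.

**Theorem 4.** *Fix $L_1,\dots,L_m>0$, and consider linear zero-sum games with $\overline G_i-\underline G_i=\Delta_i$ and $C_{\rm fa}\le L_i(U_i^u+U_i^d)$ for all $i$. Their minimax regret against at most $n_i$ attacks of each type $i$ is exactly*
$$\sum_i\Delta_iW(n_i,L_i).$$
*A deterministic algorithm that stores $O(m)$ numbers attains it. An anytime version has $R\le(1+2^{-1/2})\sum_i\Delta_i\sqrt{(1+L_i)n_i}$.*

The proof is in Appendix A.5. With $L\ge\max_iL_i$ and $n=\sum_in_i$, the anytime bound is at most $1.71\,D\sqrt{(1+L)n}$. The bound of [19] has order $(D^2+L^2)\sqrt T$, or $DL\sqrt T$ after tuning the step size. In the credit card data used there, attacks make up a fraction $0.00172$ of the traffic.

The hard game in Theorem 4 with $L_i=C/\Delta_i$ has false alarm costs at most $C$. Hence, by Lemma 2, Theorem 3(a) is optimal even among linear zero-sum games up to a factor $7$, and asymptotically up to a factor $2$.

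## 5 Concluding remarks

The scalability found in [19] follows from the order structure of best responses, and needs neither a zero-sum game nor convexity. The cost of learning is governed by the number of attacks of each type.

Two limits remain. In general-sum games, our algorithms use the full payoff functions, and we make no claim about their running time. For linear zero-sum games with a bound on $C$ but none on $L$, we have found the minimax regret only within the factors stated after Theorem 4.

# Appendix

## A Omitted proofs

The classical results used below are stated in Appendix B.

### A.1 Proofs of Theorem 1 and Lemma 1

First, $h_i$ is lower semicontinuous. Suppose that $\pi_n\to\pi$ and that $h_i(\pi_n)$ converges. Along a subsequence, the response of type $i$ is a fixed vector $v$. By continuity, $v$ is a best response to $\pi$, so $h_i(\pi)\le d_i(v,\pi(v))=\lim h_i(\pi_n)$. The risk therefore attains its minimum on the compact set $Q^{\mathcal V}$.

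*Proof of Theorem 1.* (a) For $\pi\in\Pi$ and all $i,v$, we have $u_i(v,\pi(v))\le g_i(\pi)\le G_i$. Hence $\pi^i_G(v)\le\pi(v)$.

(b) Fix $i\in I$ and choose $\pi_n\in\Pi$ with $g_i(\pi_n)\to G_i$. Passing to a subsequence, we may assume that the response of type $i$ is a fixed $v$ and that $\pi_n(v)\to z\in Q$. Then $u_i(v,z)=G_i$.

Part (a) gives $\pi_G(v)\le z$. Since $u_i(v,\pi_G(v))\le G_i$ and $u_i(v,\cdot)$ is strictly decreasing, $\pi_G(v)=z$. Thus $g_i(\pi_G)=G_i$, and $v$ is a best response to $\pi_G$. It follows that
$$h_i(\pi_G)\le d_i(v,z)=\lim h_i(\pi_n)\le\sup_\Pi h_i.$$

Taking $\Pi=\{\pi\}$ and $I=[m]$ gives the claim on losses. In this case the same argument shows that every best response $v$ to $\pi$ has $\pi_{g(\pi)}(v)=\pi(v)$ and remains a best response.

Now let $(\alpha,\pi)$ be a Nash equilibrium. Then $\alpha$ remains a best response to $\pi_{g(\pi)}$, and all payoffs from attacks are unchanged. False alarm costs do not increase, by (a). They cannot decrease in expectation, because $\pi$ is a best response to $\alpha$. So $(\alpha,\pi_{g(\pi)})$ is an equilibrium with the same payoffs. ∎

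*Proof of Lemma 1.* Consider the first choice. (P1) is immediate, and (P2) is Theorem 1 with $\Pi=\{\pi\}$ and $I=[m]$. That case also shows that $g(\pi_G)=G$ on $\Theta$. Then (P3) is Theorem 1 with $\Pi=\{\pi_G:G\in\Gamma\}$ and $I=[m]$.

For (P4), apply Theorem 1 to $\{\pi_G\}$ and $I$. The resulting classifier is $\pi'=\max_{i\in I}\pi_G^i$, and $h_i(\pi')\le\lambda_i(G)$ for $i\in I$. Now apply (P2) to $\pi'$.

For the second choice we have $h_i=g_i$, which gives (P1), and with Theorem 1(a) gives (P2). (P3) is clear. For (P4), raise $G_i$ to $\overline G_i$ for each $i\notin I$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Put $f_\xi=f_{\xi,i}=0$ when $\xi$ is an attack. We split the false alarm cost among the types by setting
$$b_{\xi,i}=\max_{j\le i}f_{\xi,j}-\max_{j<i}f_{\xi,j}\ \ge0,\qquad\text{so that } f_\xi=\sum_ib_{\xi,i}.$$

**Lemma A.1.** *Let $0<\eta_1\le\dots\le\eta_m\le1$ and*
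$$X=\sup_{G\in\mathcal B}\Big\{N\,Ef_\xi(G)-\sum_{t\le N}\sum_i(1+\eta_i)\,b_{\xi_t,i}(G)\Big\}.$$
*With probability at least $1-e^{-x}$, we have $X\le26C\big(\sum_i1/\eta_i+x/\eta_1\big)$.*

*Proof.* **Step 1: symmetrization.** Add independent copies $\xi_{N+1},\dots,\xi_{2N}$ of $\xi$, and independent uniform variables $\tau_1,\dots,\tau_{2N}\in(0,C)$. Say that type $i$ *marks* $t\in[2N]$ at $G$ if $f_{\xi_t,i}(G)>\tau_t$. Let $\beta_{t,i}(G)$ be the indicator that $i$ is the first type to mark $t$. Averaging $C\beta_{t,i}$ over $\tau_t$ gives $b_{\xi_t,i}$.

Put $k_i=\sum_{t\le2N}\beta_{t,i}$ and $w_t=\sum_i(1+\eta_i/2)\beta_{t,i}$. Both depend on $G$, and
$$\sum_{t\le N}\sum_i\big(\beta_{N+t,i}-(1+\eta_i)\beta_{t,i}\big)=\sum_{t\le N}(w_{N+t}-w_t)-\tfrac12\sum_i\eta_ik_i.\tag{3}$$
So $X/C$ is at most the conditional expectation, given $\xi_1,\dots,\xi_N$, of the supremum of (3) over $G$.

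Swapping $t$ and $N+t$ preserves the joint law and each $k_i$. We may therefore multiply the terms $w_{N+t}-w_t$ by independent random signs. If $\zeta_t$ is a standard Gaussian, its sign equals $E[\zeta_t\mid\operatorname{sign}\zeta_t]/E|\zeta_t|$. Jensen's inequality now gives, for $\nu>0$,
$$Ee^{\nu X/C}\le Ee^{\nu M},\qquad M=\max_G\Big\{\frac1{E|\zeta_1|}\sum_{t\le N}\zeta_t(w_{N+t}-w_t)-\tfrac12\sum_i\eta_ik_i\Big\}.\tag{4}$$

**Step 2: coding $w$ by $k$.** Fix all $\xi_t$ and $\tau_t$. The sets marked by type $j$ are nested as $G$ varies. Choose an order on $[2N]$, called order $j$, for which they are all initial segments.

For any $k\in\mathbb Z_{\ge0}^m$, put $A_0(k)=\emptyset$. Obtain $A_j(k)$ from $A_{j-1}(k)$ by adding the first $k_j$ remaining points in order $j$, or all remaining points if there are fewer. If $k=k(G)$, then $A_j(k)$ is the set marked by types $1,\dots,j$ at $G$. Hence
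$$w=\Big(1+\frac{\eta_m}2\Big)\mathbf 1_{A_m(k)}-\sum_{j<m}\frac{\eta_{j+1}-\eta_j}2\,\mathbf 1_{A_j(k)}.\tag{5}$$

We claim that $|A_j(k)\,\triangle\,A_j(k')|\le\|k-k'\|_1$. It suffices to treat $k'=k+e_l$. Before stage $l$ the sets agree. At stage $l$, the set for $k'$ contains the set for $k$ and has at most one extra point.

This relation persists. If a later stage for $k$ does not select the extra point, the stage for $k'$ selects the same points. If it does, the stage for $k'$ replaces that point by the next available one, if there is one. The claim follows.

The absolute values of the coefficients in (5) sum to at most $2$. Therefore
$$\|w(k)-w(k')\|_2^2\le4\|k-k'\|_1.$$

**Step 3: Gaussian comparison.** Let $F_k$ be the expression in braces in (4), indexed by the finitely many attained vectors $k$. Since $(E|\zeta_1|)^{-2}<13/8$, Step 2 gives
$$\operatorname{Var}(F_k-F_{k'})\le\tfrac{13}8\cdot2\,\|w(k)-w(k')\|_2^2\le13\|k-k'\|_1.$$
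For independent standard Brownian motions $\mathsf B_i$, put
$$F'_k=\sum_i\big(\sqrt{13}\,\mathsf B_i(k_i)-\eta_ik_i/2\big),\qquad M'=\max_kF'_k.$$
The two processes have equal means, and $\operatorname{Var}(F'_k-F'_{k'})=13\|k-k'\|_1$.

The index $k=0$ is attained at $G=\overline G$, and $F_0=F'_0=0$. Appending the same constant $s$ to both processes therefore preserves the hypotheses of Theorem B.1. This gives $E(M-s)_+\le E(M'-s)_+$ for all $s$. As $M\ge0$, we have
$$e^{\nu M}=1+\nu M+\nu^2\int_0^\infty e^{\nu s}(M-s)_+\,ds,$$
and likewise for $M'$. Thus $Ee^{\nu M}\le Ee^{\nu M'}$.

The supremum of $\sqrt{13}\,\mathsf B_i(s)-\eta_is/2$ over $s\ge0$ is exponential with mean $13/\eta_i$. For $\nu=\eta_1/26$, we obtain
$$Ee^{\nu X/C}\le\prod_i(1-13\nu/\eta_i)^{-1}\le\exp\Big(26\nu\sum_i1/\eta_i\Big).$$
Markov's inequality concludes the proof. ∎

*Proof of Theorem 2.* Put $r_i=q_i\Delta_i$ and $r=\sum_ir_i$. Label the types so that $r_1\ge\dots\ge r_m$. With the convention $1/0=\infty$, choose
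$$\eta_i=\min\Big\{1,\ 5\max\Big(\sqrt{\tfrac C{Nr_i}},\sqrt{\tfrac{Cx}{Nr}}\Big)\Big\},$$
which is nondecreasing in $i$. Let $n_i$ count the sampled attacks of type $i$, and let $G^*$ minimize $\Lambda$. Comparing $G^*$ with the point given by (P4) for $I=\emptyset$ shows that $Ef_\xi(G^*)\le r$.

Let $\hat G$ be any empirical minimizer. Comparing it with the point given by (P4) for $I=[j-1]$ yields
$$\sum_t\sum_{i\ge j}b_{\xi_t,i}(\hat G)\le\sum_{i\ge j}n_i\Delta_i .$$
Multiply by $\eta_j-\eta_{j-1}\ge0$, where $\eta_0=0$, and sum over $j$. This gives $\sum_t\sum_i\eta_ib_{\xi_t,i}(\hat G)\le\sum_i\eta_in_i\Delta_i$. Hence
$$N\,Ef_\xi(\hat G)-\sum_tf_{\xi_t}(\hat G)\le X+\sum_i\eta_in_i\Delta_i,$$
where the expectation is over $\xi$ only. The empirical loss of $\hat G$ is at most that of $G^*$, so
$$N(\Lambda(\hat G)-\mathcal L^*)\le X+N\sum_i\eta_ir_i+Y,\tag{6}$$
where
$$Y=\sum_i\Delta_i|n_i-Nq_i|+\sum_i\eta_i\Delta_i(n_i-Nq_i)+\sum_t\big(f_{\xi_t}(G^*)-Ef_\xi(G^*)\big).$$

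By Lemma A.1 and the choice of $\eta_i$, with probability at least $1-e^{-x}$,
$$X+N\sum_i\eta_ir_i\le26C(m+x)+\Big(\frac{26}5+5\Big)\Big(\sum_i\sqrt{CNr_i}+\sqrt{CNrx}\Big).\tag{7}$$

For $s\in\{-1,1\}^m$, put $\psi_s(i)=(s_i+\eta_i)\Delta_i$ and $\psi_s(v)=f_v(G^*)$. Then $Y=\max_s\sum_t(\psi_s(\xi_t)-E\psi_s)$. We have $|\psi_s-E\psi_s|\le3B$ and $E\psi_s^2\le4\sum_iq_i\Delta_i^2+Cr\le4\sigma^2$. Also,
$$EY\le\sum_i\Delta_i\min\{2Nq_i,\sqrt{Nq_i}\}\le2N\varepsilon_N.$$
By Theorem B.2, with probability at least $1-e^{-x}$,
$$Y\le4N\varepsilon_N+\sigma\sqrt{8Nx}+4Bx.\tag{8}$$

Finally, $Cr\le\sigma^2$. We also have $\sqrt{CNr_i}\le\rho_i(Nq_i)+C/4$, as one checks for each branch of (1). Substituting (7) and (8) into (6) gives the bound
$$14.2\,N\varepsilon_N+13.1\,\sigma\sqrt{Nx}+28.6\,mC+30Bx.$$
Neither (7) nor (8) depends on $\hat G$, so this holds for all minimizers at once. ∎

*Proof of Corollary 1.* An empirical minimizer is a convex combination, with positive weights, of vertices of one polytope. The empirical loss is affine there, so these vertices are also empirical minimizers.

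Apply Theorem 2 with $x=N\min\{\gamma^2/(45\sigma)^2,\gamma/(90B)\}$. On its event, all these vertices have excess less than $\gamma$, hence excess zero. As $\Lambda$ is affine on the polytope, their combination is optimal too. ∎

### A.3 Proof of Lemma 2

Assume $n\ge1$, as the case $n=0$ is trivial. The standard moments of the negative binomial law show that $A=n-LM_{n,L}$ satisfies
$$EA=0,\qquad EA^2=n(1+L),\qquad\frac{EA^4}{(EA^2)^2}=3+\frac6n+\frac{L^2}{n(1+L)}.$$
Since $W=\frac12E|A|$ and $A\le n$, the upper bound on $W$ follows.

If $L\le n$, the last ratio is at most $10$. Hölder's inequality then gives $E|A|\ge\sqrt{EA^2/10}$, and $2\sqrt{10}<7$. If $L>n$, then $W\ge n\Pr[M_{n,L}=0]=n(1+1/L)^{-n}\ge n/e$. This proves the lower bound on $W$.

The bounds on $V_i$ follow by integration, using $1+C/\Delta_i\le1+C/y\le(\Delta_i+C)/y$ for $0<y\le\Delta_i$. The central limit theorem and the bounded second moments of $A/\sqrt n$ give the asymptotics of $W$. Dominated convergence then gives $V_i(n)/\sqrt n\to c_0\int_0^{\Delta_i}\sqrt{1+C/y}\,dy$, which is the stated expression.

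Now fix $y>0$, and discard the tails whose points exceed $y$. The remaining tosses have head probability $C/(C+y)$. So $Z_{i,n}(y)$ has the law of $ny-CM_{n,C/y}$. It has mean zero, and $EZ_{i,n}(y)_+=yW(n,C/y)$.

The increments of $Z_{i,n}$ between the points $y_l=l\Delta_i/K$ are exchangeable. By Theorem B.3,
$$E\max_{0\le l\le K}Z_{i,n}(y_l)=\frac{\Delta_i}K\sum_{l=1}^KW(n,C/y_l).$$
Rounding $y$ down to the grid lowers $Z_{i,n}(y)$ by at most $n\Delta_i/K$, so the left side tends to $E\sup Z_{i,n}$. The right side is a Riemann sum of a bounded continuous function on $(0,\Delta_i]$, and tends to $V_i(n)$. ∎

### A.4 Proofs of Theorem 3 and Proposition 2

Call $y_i(G)$ the *reward* of $G$ on an attack of type $i$, and $-f_v(G)$ its reward on a legitimate vector $v$. The score $S$ is the cumulative reward. By (P1) and (P2),
$$R\le\sup_\Theta S_T-\sum_tE[\text{reward of }G_t],\tag{9}$$
where $S_T$ is the final score. Given the number of playout points, the supremum of $H$ over any fixed set is lower semicontinuous in those points. This ensures that $G_t$ and the suprema below are measurable.

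*Proof of (a).* **Step 1: averaging over $U$.** Fix the playouts, and hence $H$. We claim that, for all $v$, $i$ and $a$,
$$E_Uf_v(G_t)\le\sup H-\sup(H-f_v),\tag{10}$$
$$C\Pr\nolimits_U[y_i(G_t)\ge a]\ge\sup H-\sup\big(H-C\mathbf 1_{y_i\ge a}\big).\tag{11}$$

For (10), take any $G\in\Theta$ and put $\delta=\sup H-H(G)$. If $U>\delta$, then $G_t\ge G$, so $f_v(G_t)\le f_v(G)$. The opposite event has probability at most $\delta/C$, and $f_v\le C$. Hence
$$E_Uf_v(G_t)\le f_v(G)+\delta=\sup H-(H-f_v)(G).$$
Taking the infimum over $G$ proves (10).

For (11), let $\delta\in[0,C]$ be its right side. Every $G$ with $y_i(G)<a$ has $H(G)\le\sup H-\delta$. So if $U\le\delta$, all the points merged in line 3 have $y_i\ge a$. By (P3), $y_i(G_t)\ge a$ as well. This event has probability $\delta/C$, which proves (11).

**Step 2: a potential.** For counters $k=(k_1,\dots,k_m)$, define
$$\Phi_k(S)=E\sup_{G\in\Theta}\Big\{S(G)+\sum_iZ_{i,k_i}(y_i(G))\Big\}.$$
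Averaging (10) over the playouts gives
$$\Phi_k(S-f_v)-\Phi_k(S)\le-Ef_v(G_t).\tag{12}$$

Suppose that $k_i\ge1$. Conditioning on the first toss of playout $i$ gives
$$\Phi_k(S)=\theta_i\,\Phi_{k-e_i}(S+y_i)+\frac{1-\theta_i}{\Delta_i}\int_0^{\Delta_i}\Phi_k\big(S-C\mathbf 1_{y_i\ge a}\big)\,da.$$
We have $(1-\theta_i)/(\theta_i\Delta_i)=1/C$. Rearranging and applying (11), we get
$$\begin{aligned}\Phi_{k-e_i}(S+y_i)-\Phi_k(S)&=\frac1C\int_0^{\Delta_i}\Big(\Phi_k(S)-\Phi_k\big(S-C\mathbf 1_{y_i\ge a}\big)\Big)da\\&\le\int_0^{\Delta_i}\Pr[y_i(G_t)\ge a]\,da=Ey_i(G_t).\end{aligned}\tag{13}$$

**Step 3: summation.** By (12) and (13), the change of potential in each round is at most the expected reward. By Lemma 2, the initial potential is at most $\sum_iV_i(n_i)$. The final potential is at least $\sup S_T$, because the playouts have mean zero. Together with (9), this proves (a). ∎

*Proof of (c).* Two kinds of steps are not covered by (12) and (13).

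The first attack of type $i$ occurs with $k_i=0$. It raises the potential by at most $\Delta_i$, and its reward is nonnegative. Resetting $k_i$ from $0$ to $b$ raises the potential by at most $V_i(b)\le\rho_i(b)$. Resets occur after attacks $1,2,4,\dots$ of type $i$.

A type with $n_i=0$ thus contributes nothing. A type with $2^J\le n_i<2^{J+1}$ contributes at most $\Delta_i+\sum_{j=0}^J\rho_i(2^j)$. The two branches of (1) bound this by $2n_i\Delta_i$ and by $(2+\sqrt2)\sqrt{n_i\Delta_i(\Delta_i+C)}$ respectively. ∎

*Proof of (b).* **Step 1: the games.** Fix an integer $K\ge2$ and let $c(v,z)=Cz$. For the linear game, take $\mathcal V=[m]\times\{0,\dots,K\}$ and
$$u_i((i,k),z)=(1-z)K^k,\qquad u_i((j,k),z)=-1-z\ \ (j\ne i),$$
with $d_i((j,k),z)=k\Delta_i/K$ for all $j$. Type $i$ always responds with a vector $(i,k)$. Two facts hold.

- (F1) For every $\pi$ and $i$, there is $k\in\{0,\dots,K\}$ such that $h_i(\pi)=k\Delta_i/K$ and $\pi(i,k')\ge1-1/K$ for all $k'>k$. Indeed, if the response is $(i,k)$, then $(1-\pi(i,k'))K^{k'}\le K^k$.
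- (F2) For any $k_1,\dots,k_m\in\{0,\dots,K\}$, the classifier $\pi(i,k)=\mathbf 1_{k>k_i}$ has $h_i(\pi)=k_i\Delta_i/K$ for all $i$.

For the zero-sum game, take $Q=\{0,1\}$ and $\mathcal V=[m]\times[K]$. Let $u_i((i,k),z)=(1-z)k\Delta_i/K$, and $u_i=-1-z$ elsewhere. Both facts hold again. In (F1), take for $k$ the largest unflagged index, or $0$ if there is none.

**Step 2: a random sequence.** The sequence has one phase per type. In phase $i$, each round is independently an attack of type $i$ with probability $\theta_i$. Otherwise it is a legitimate vector $(i,k')$, with $k'$ uniform in $[K]$. The phase ends at the $n_i$-th attack, so its expected length is $n_i/\theta_i$.

By (F1) and the identity $(1-\theta_i)C=\theta_i\Delta_i$, the conditional expected loss in each round of phase $i$ is at least
$$\theta_i\frac{k\Delta_i}K+(1-\theta_i)C\Big(1-\frac kK\Big)\Big(1-\frac1K\Big)\ge\Big(1-\frac1K\Big)\theta_i\Delta_i.$$
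Every algorithm therefore loses at least $(1-1/K)\sum_in_i\Delta_i$ in expectation.

Generate each index as $k'=K+1-\lceil Ka/\Delta_i\rceil$, with $a$ uniform in $(0,\Delta_i]$. Phase $i$ is then a playout. The classifier of (F2) with $k_i=K-l$ loses exactly $n_i\Delta_i-Z_{i,n_i}(l\Delta_i/K)$ in that phase.

The $k_i$ can be chosen separately. By Lemma 2 and rounding to the grid, the best fixed classifier loses at most $\sum_i\big(n_i\Delta_i-V_i(n_i)+n_i\Delta_i/K\big)$ in expectation.

The average regret is thus at least $\sum_i\big(V_i(n_i)-2n_i\Delta_i/K\big)$. The sequence is almost surely finite, so some fixed finite sequence gives at least this regret. It remains to take $K$ large. ∎

*Proof of Proposition 2.* The grid is closed under $\bigvee$, so (10)–(13) hold on it. Rounding a comparator up to the grid adds no false alarm cost, and adds at most $\sum_in_i\Delta_i/K$ to its attack losses. This proves the regret bound.

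The function $H$ is a sum of functions of single coordinates, minus the past costs $f_v$. We express its maximization as a closure problem.

For $l\in[K]$, create a node $(i,l)$ meaning that $G_i$ is at least $l$ grid steps below $\overline G_i$. Its weight is the $l$-th increment of the function of coordinate $i$. For $l\ge2$, it implies $(i,l-1)$.

For each past legitimate $v$, let $0=w_0<w_1<\cdots$ be the values of the functions $f_{v,i}$ on the grid. For $j\ge1$, create a node of weight $-(w_j-w_{j-1})$. It is implied by each $(i,l)$ at which $f_{v,i}\ge w_j$.

Up to a known constant, $\max H$ is the largest weight of a set closed under these implications. One minimum cut computes it [23]. A constraint $G_i\ge a$ is imposed by forbidding a node. The $i$-th coordinate of $G_t$ is the largest grid value $a$ whose constrained maximum exceeds $\max H-U$. ∎

### A.5 Proof of Theorem 4

*Upper bound.* Use the coordinates $y_i=\overline G_i-G_i\in[0,\Delta_i]$. The cost $f_v$ is the maximum of $0$ and of $m$ affine functions. The $i$-th depends only on $y_i$ and has slope in $[0,L_i]$.

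Each reward is therefore concave. At the point played, it has a supergradient $\nabla_t$ equal to $e_i$ for an attack of type $i$. For a legitimate vector, it has one of the form $-\omega e_i$ with $\omega\in[0,L_i]$. Let $s$ be the running sum of these supergradients, and $s^T$ its final value. By concavity,
$$R\le\sum_i\Big(\Delta_i(s^T_i)_+-\sum_t\nabla_{t,i}\,y_{t,i}\Big).\tag{14}$$

Fix a type and drop its index. Keep its counter $k$ as in Algorithm 2. Define
$$\phi_k(s)=E(s+k-LM_{k,L})_+,\qquad\text{and play}\qquad y=\Delta\,\frac{\phi_k(s)-\phi_k(s-L)}L.$$
The function $\phi_k$ is convex, nondecreasing and 1-Lipschitz, so $y\in[0,\Delta]$. For $\omega\in[0,L]$, convexity gives
$$\Delta\big(\phi_k(s-\omega)-\phi_k(s)\big)\le-\omega y.$$
For $k\ge1$, conditioning on the first toss gives $(1+L)\phi_k(s)=L\phi_{k-1}(s+1)+\phi_k(s-L)$. Equivalently,
$$\Delta\big(\phi_{k-1}(s+1)-\phi_k(s)\big)=y.$$
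Sum these relations over the rounds. Since $\phi_k(s)\ge s_+$, this type's term in (14) is at most $\Delta\phi_n(0)=\Delta W(n,L)$.

For the anytime version, use $\phi_0(s+1)\le\phi_0(s)+1$ and $\phi_b\le\phi_0+W(b,L)$. As in Theorem 3(c), a type with $n\ge1$ contributes at most
$$\Delta\Big(1+\sum_{j\ge0:\,2^j\le n}\tfrac12\sqrt{2^j(1+L)}\Big)\le(1+2^{-1/2})\,\Delta\sqrt{(1+L)n}.$$

*Lower bound.* Take $\mathcal V=\{v_0,v_1,\dots,v_m\}$ and
$$u_i(v_i,z)=(1-z)\Delta_i,\qquad u_i(v,z)=-K(1+z)\ \ (v\ne v_i),\tag{15}$$
with $C_{\rm fa}(v_i)=L_i\Delta_i$ and $C_{\rm fa}(v_0)=0$. The Lipschitz conditions hold for large $K$, and $h_i(\pi)=(1-\pi(v_i))\Delta_i$.

In phase $i$, each round is an attack of type $i$ with probability $L_i/(1+L_i)$, and the legitimate vector $v_i$ otherwise. The phase ends at the $n_i$-th attack. Every classifier has expected loss $\Delta_iL_i/(1+L_i)$ per round, so every algorithm loses $n_i\Delta_i$ in expectation during the phase.

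The best fixed classifier loses $\Delta_i\min\{n_i,L_iM_{n_i,L_i}\}$ in phase $i$. The average regret is therefore exactly $\sum_i\Delta_iW(n_i,L_i)$. ∎

### A.6 Proof of Proposition 1

(a) Run the anytime version of Algorithm 2 on the sample, and return $\pi_{G_t}$ for a uniform $t\in[N]$. Since $G_t$ is independent of $\xi_t$, the expected excess risk is at most $ER/N$. By Theorem 3(c) and the concavity of $\rho_i$, this is at most $(2+\sqrt2)\varepsilon_N$.

(b) We use Assouad's method. Take the game (15) with $L_i=C/\Delta_i$, so that $C_{\rm fa}(v_i)=C$ for $i\ge1$. Put
$$\mu_i=\frac{2q_i}{3\theta_i},\qquad\epsilon_i=\frac14\min\Big\{1,\frac1{\sqrt{Nq_i(1-\theta_i)}}\Big\},\qquad\delta_i=\epsilon_i\theta_i(1-\theta_i).$$
The hypothesis gives $\sum_i\mu_i\le1$. For $s\in\{-1,1\}^m$, give probability $\mu_i(\theta_i+s_i\delta_i)\le q_i$ to an attack of type $i$. Give probability $\mu_i(1-\theta_i-s_i\delta_i)$ to the legitimate vector $v_i$, and the remaining mass to $v_0$.

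The risk is affine in $\pi(v_i)$, with slope $-s_i\mu_i\delta_i(C+\Delta_i)=-\frac23s_iq_i\Delta_i\epsilon_i$. Hence
$$\mathcal L(\pi)-\mathcal L^*=\frac23\sum_iq_i\Delta_i\epsilon_i\,\big|\pi(v_i)-\mathbf 1_{s_i=1}\big|.\tag{16}$$

Consider two sign vectors that differ only at $i$. Bounding the Bernoulli relative entropy by the $\chi^2$ divergence, the sample law with $s_i=1$ has relative entropy at most
$$N\mu_i\frac{4\delta_i^2}{(\theta_i-\delta_i)(1-\theta_i+\delta_i)}\le\frac{32}9Nq_i(1-\theta_i)\epsilon_i^2\le\frac29$$
with respect to the other. By Pinsker's inequality, their total variation distance is at most $1/3$.

For uniform $s$ and any method, each absolute value in (16) therefore has mean at least $(1-1/3)/2=1/3$. The average excess risk is at least $\frac29\sum_iq_i\Delta_i\epsilon_i=\varepsilon_N/18$. ∎

## B Classical results used in the proofs

**Theorem B.1** (Sudakov–Fernique inequality with means; [22] and [7, Theorem 1.2]). *Let $(F_k)$ and $(F'_k)$ be finite Gaussian vectors. Suppose that $EF_k=EF'_k$ and $\operatorname{Var}(F_k-F_l)\le\operatorname{Var}(F'_k-F'_l)$ for all $k,l$. Then $E\max_kF_k\le E\max_kF'_k$.*

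**Theorem B.2** (Bousquet [5]). *Let $\xi_1,\dots,\xi_N$ be i.i.d. Let $Y=\max_\psi\sum_t(\psi(\xi_t)-E\psi)$, where the maximum is over finitely many functions with $|\psi-E\psi|\le b$ and $\operatorname{Var}\psi\le w$. With probability at least $1-e^{-x}$,*
$$Y\le EY+\sqrt{2x(Nw+2bEY)}+bx/3\le2EY+\sqrt{2Nwx}+\tfrac43bx.$$

**Theorem B.3** (Kac's identity [14]). *If $S_1,\dots,S_K$ are the partial sums of exchangeable integrable random variables, then*
$$E\max\{0,S_1,\dots,S_K\}=\sum_{l=1}^K\frac{E(S_l)_+}l.$$
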